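\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{{\rm E}}
\newcommand{\rank}{{\rm rank}}
\newcommand{\OPT}{{\rm OPT}}

\title{Low-rank plus sparse optimization without incoherence:\\ optimal error with relaxed rank and sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The recovery theory of principal component pursuit and its square root variant rests on incoherence. Without it, approximating a matrix $D$ by a rank-$r$ matrix plus an $s$-sparse matrix is NP-hard, and a best approximation need not exist. In this paper, we show that the optimal error can be matched on every input once the two budgets are relaxed. If $n$ is the larger dimension of $D$, our randomized algorithm returns a matrix of rank $O(r\log^5n)$ and a matrix with $O(rs\log^4n)$ nonzero entries, both of Frobenius norm $O(\log n)\|D\|_F$. Its error is at most the larger of the optimal error and $\varepsilon\|D\|_F$. There is no approximation factor, and $\varepsilon$ affects only the running time, which is polynomial in $n$ and $\log(1/\varepsilon)$. The method extends to every objective with known restricted curvature bounds, with budgets proportional to the condition number. For components of bounded norm, the factor $r$ in the sparsity cannot be lowered to $r^{1-\gamma}$ for any $\gamma>0$, and at our sparsity level a nearly logarithmic growth of the rank is necessary. Under Gaussian noise, we also obtain a tuning-free denoiser whose guarantee needs no identifiability assumption.
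\end{abstract}

\section{Introduction}
Many data matrices consist of a few global patterns, a small number of gross errors, and noise. Videos with a static background and a moving foreground are a familiar example. Such data are described by the observation model
\begin{equation}\label{model}
D=L_0+S_0+Z_0\in\R^{n_1\times n_2},\qquad n:=n_1\ge n_2,
\end{equation}
in which $L_0$ has low rank, $S_0$ is sparse, and $Z_0$ is dense noise. We ask what can be computed efficiently from $D$ when nothing else is assumed about $L_0$ and $S_0$.

The standard approach is convex relaxation. For $Z_0=0$, principal component pursuit recovers $(L_0,S_0)$ if the singular vectors of $L_0$ are incoherent and the support of $S_0$ is well spread \cite{CLMW,CSPW}. Noisy and nonconvex versions were analyzed under similar conditions \cite{Zhou,HKZ,Netrapalli,CFMY}, or under an entrywise bound on $L_0$ that enters the error \cite{ANW}. To remove the need to know the noise level, \cite{ZYW} introduced square root principal component pursuit,
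\begin{equation}\label{srpcp}
\min_{L,S}\ \|L\|_*+\lambda\|S\|_1+\mu\|L+S-D\|_F .
\end{equation}
Deng, Li and Zhang \cite{DLZ} solve \eqref{srpcp} by alternating between two closed-form updates, based on sorting and on a partial singular value decomposition (SVD). They also point out that the identifiability assumptions often fail or cannot be checked. They propose a distributionally robust interpretation of \eqref{srpcp} as a route to estimators that remain meaningful in that case, but they do not derive an error bound from it.

The natural benchmark without such assumptions is the problem that these models relax. Let
\[
\M(r,s):=\{L+S\mid \rank(L)\le r,\ \|S\|_0\le s\},
\]
and consider
\begin{equation}\label{ls}
\OPT_{r,s}(D):=\inf\{\|D-X\|_F\mid X\in\M(r,s)\}
\end{equation}
or, for a general loss $f$,
\begin{equation}\label{gen}
f^*_{r,s}:=\inf\{f(X)\mid X\in\M(r,s)\}.
\end{equation}
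When only one of the two components is present, \eqref{ls} is solved by an SVD or by sorting. Thresholding and greedy methods then reach the value \eqref{gen} for every well-conditioned $f$, using a moderately enlarged budget \cite{SSZ,JTK,AS}. When both are present, \eqref{ls} is NP-hard already for $r=1$ \cite{GV}. Moreover, $\M(r,s)$ is in general not closed, and the components computed by popular algorithms can diverge \cite{TTV}.

The known worst-case guarantees concern special cases or weaker notions of accuracy. If $D\in\M(r,s)$ exactly, Bringmann, Kolev and Woodruff \cite{BKW} find in polynomial time a decomposition of rank $O(r\log(n/r))$ and sparsity $O(r^2s\log(n/r))$. For general entrywise losses, such as the Huber loss, column selection gives approximation factors polynomial in $r$ \cite{SWZ,WY}. Bhaskara and Kumar \cite{BK} treat outliers that occupy whole columns. Musco, Musco and Woodruff \cite{MMW} assume that the outlier positions are known, and obtain an additive error with a rank that grows with the accuracy. We know of no published polynomial-time method that reaches the value \eqref{ls} on arbitrary inputs with budgets enlarged only by factors polynomial in $r$ and $\log n$.

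In this paper, we give such a method. For every $D$ and $\varepsilon\in(0,1)$, it finds with high probability a pair $(\widehat L,\widehat S)$ such that
\begin{equation}\label{headline}
\begin{gathered}
\|D-\widehat L-\widehat S\|_F\le\max\{\OPT_{r,s}(D),\ \varepsilon\|D\|_F\},\\
\rank(\widehat L)=O(r\log^5n),\qquad \|\widehat S\|_0=O(rs\log^4n),
\end{gathered}
\end{equation}
and both components have norm $O(\log n)\|D\|_F$. It uses $O(\log^2n\,\log(n/\varepsilon))$ partial SVDs. It also reaches the value \eqref{gen}, to any tolerance, for every $f$ with known restricted curvature bounds. The budgets are then multiplied by the condition number, and they still do not depend on the tolerance.

The proof has three parts. First, we show that every matrix in $\M(r,s)$ has a decomposition of rank $O(r\log n)$ and sparsity $O(rs)$ whose components are at most twice as large as their sum. Both enlargements are nearly necessary. Secondly, we construct a projection onto a relaxed set that loses a factor $O(\log n)$ in the error. Thirdly, we remove this factor by alternating the projection with conditional gradient steps. Each round either beats a fixed comparison matrix or halves a bound on the distance to it, and the projection keeps rank and sparsity from accumulating over the rounds. This scheme is related to the head and tail approximations of Hegde, Indyk and Schmidt \cite{HIS}, who recover structured signals up to a multiple of the noise.

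The absence of an approximation factor matters statistically. If the entries of $Z_0$ have variance $\sigma^2$, a factor $1+\eta$ on the squared residual allows an excess of order $\eta\sigma^2n_1n_2$, whereas the model has only $O(rn+s)$ parameters. From \eqref{headline} we obtain, for Gaussian noise, an estimator of $L_0+S_0$ with squared error $O(\sigma^2r(n+s)\log^6n)$, provided that $r(n+s)\log^6n$ is at most a small multiple of $n_1n_2$. The estimator knows none of $\sigma$, $r$ and $s$.

Section~\ref{sec:bounded} establishes the bounded decompositions and the lower bounds. Section~\ref{sec:proj} constructs the approximate projection. The main algorithm and its convergence analysis are in Section~\ref{sec:main}, and the estimator is in Section~\ref{sec:stat}. The last section concludes. Auxiliary proofs are collected in the appendices.

\medskip
\noindent{\bf Notation}: We assume $n\ge2$ and put $\ell:=\lfloor\log_2n\rfloor+1$, so that $2^\ell>n$. The integers $r,s$ satisfy $1\le r\le n_2$ and $1\le s\le n_1n_2$. The spectral, Frobenius, nuclear and entrywise $\ell_1$ norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$, and $\|\cdot\|_0$ counts nonzero entries. For vectors, $\|\cdot\|$ is the Euclidean norm. The submatrix of $X$ with row list $I$ and column list $J$ is $X_{IJ}$; lists may contain repetitions, and a colon stands for all indices. We use $\M(k,p)$ for matrices of any size. The letter $C$ and the symbol $O(\cdot)$ involve only absolute constants. Running times refer to exact real arithmetic, with the SVD as a primitive.

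\section{Bounded decompositions of low-rank plus sparse matrices}\label{sec:bounded}
The two components of a matrix in $\M(k,p)$ can be arbitrarily large compared with their sum. In this section, we remove this cancellation by enlarging the budgets. We need a known fact on volumetric spanners \cite{HK,BMV}; such sets were applied to low-rank approximation in \cite{WY}. A short proof is included in Appendix~\ref{app:span}.

\begin{lemma}\label{lem:span}
Let $u_i\in\R^k$, $i\in I$, with $|I|\ge2k$. There is a set $G\subseteq I$ of size $2k$ such that
\[
\langle u_i,v\rangle^2\le\sum_{g\in G}\langle u_g,v\rangle^2\qquad\text{for all } i\in I\setminus G,\ v\in\R^k.
\]
\end{lemma}

\begin{theorem}\label{thm:bounded}
Let $k\ge1$ and let $X\in\M(k,p)$ have at most $n$ rows. Then $X=L+S$ with
\[
\rank(L)\le k\ell,\qquad \|S\|_0\le16kp,\qquad \max\{\|L\|_F,\|S\|_F\}\le2\|X\|_F .
\]
\end{theorem}

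\begin{proof}
Write $X=L'+S'$, where $L'_{ij}=\langle u_i,v_j\rangle$ with $u_i,v_j\in\R^k$, and the support $\Omega$ of $S'$ has at most $p$ elements. Apply Lemma~\ref{lem:span} repeatedly to the rows not yet selected. This partitions the rows into groups $G_1,G_2,\dots$ of size $2k$, except that the last may be smaller. For every row $i$ in a group later than $G_t$,
\begin{equation}\label{dominate}
(L'_{ij})^2\le\sum_{g\in G_t}(L'_{gj})^2\qquad\text{for all }j.
\end{equation}
For $0\le a<\ell$, let $I_a$ be the union of the groups $G_t$ with $2^a\le t<2^{a+1}$, and let $I_{-1}:=\emptyset$. Let $\omega_{aj}$ be the number of elements of $\Omega$ in $(I_{a-1}\cup I_a)\times\{j\}$. Then $\sum_{a,j}\omega_{aj}\le2p$. Call the segment $I_a\times\{j\}$ \emph{light} if $\omega_{aj}\le2^{a-2}$, and \emph{heavy} otherwise. Define $L:=L'$ on light segments, $L:=0$ on heavy segments, and $S:=X-L$.

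Each strip $L_{I_a:}$ is obtained from $L'_{I_a:}$ by setting some columns to zero, so $\rank(L)\le k\ell$. A light segment contains at most $\omega_{aj}$ nonzero entries of $S$. A heavy segment has at most $2k\cdot2^a<8k\omega_{aj}$ entries. Hence $\|S\|_0\le16kp$.

To bound the norms, consider a light segment that meets $\Omega$. Then $a\ge2$, and $I_{a-1}$ consists of $2^{a-1}$ groups. At least $2^{a-2}$ of them avoid $\Omega$ in column $j$, and on these $L'$ agrees with $X$. Averaging \eqref{dominate} over them gives
\[
(L'_{ij})^2\le2^{2-a}\|X_{I_{a-1}j}\|^2\qquad\text{for all } i\in I_a .
\]
The segment contains at most $2^{a-2}$ elements of $\Omega$. Thus the restriction $F$ of $L$ to $\Omega$ satisfies $\|F\|_F^2\le\sum_{a,j}\|X_{I_{a-1}j}\|^2\le\|X\|_F^2$. Let $X'$ be the restriction of $X$ to the positions outside $\Omega$ in light segments. Then $L=X'+F$ and $S=(X-X')-F$, and both bounds follow.
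\end{proof}

The next proposition, proved in Appendix~\ref{app:lower}, shows that neither enlargement can be substantially reduced in general. Part (i) rests on the non-rigidity theorem of Alman and Williams \cite{AW}. Part (ii) is a multiscale version of the diverging examples in \cite{TTV}.

\begin{proposition}\label{prop:lower}
Let $n_1=n_2=n$.
\begin{itemize}
\item[{\rm(i)}] For every $\gamma\in(0,1)$ there is $\eta>0$ with the following property. Let $n$ be a sufficiently large power of two, $r=\lceil n^{1-4\eta}\rceil$ and $s=\lceil n^{1+\gamma/2}\rceil$. There is $H\in\M(r,s)$ such that
\[
\|H-L-S\|_F\le\tfrac12\|H\|_F,\qquad \|L\|_F\le n^\eta\|H\|_F,\qquad \rank(L)\le n^\eta r
\]
together imply $\|S\|_0>r^{1-\gamma}s$.
\item[{\rm(ii)}] Let $b$ be an integer with $2\le b\le n/2$, and put $q=\lfloor\log_b(n/2)\rfloor$ and $s=2qb^{q-1}$. There is a matrix $X$ in the closure of $\M(1,s)$ such that $X=L+S$ and $\|S\|_0\le bs/4$ imply $\rank(L)\ge q/2$.
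\end{itemize}
\end{proposition}

\section{An approximate projection for \eqref{ls}}\label{sec:proj}
Suppose that a matrix $B$ lies within a known distance $\zeta$ of some element of $\M(r,s)$. In this section, we approximate $B$ with error $O(\ell\zeta)$. We first fit most rows and half of the columns, and then repeat on what remains. Discarding some rows and columns in order to make progress on the others is also central to \cite{KLLST}, and repeated halving of the columns appears in \cite{CGKLPW,BKW}.

\subsection{Explicit formula for fitting one block}
We use a ridge-regularized pseudoskeleton approximation \cite{GTZ} built on random rows and columns. The part of the block on which it is inaccurate is found by solving a covering problem.

A \emph{cover} is a collection of rows, columns and positions that contains, for each $(i,j)$, row $i$, column $j$ or position $(i,j)$. Every constraint involves three items. Given nonnegative weights on the items, the algorithm of Bar-Yehuda and Even \cite{BE} therefore finds, in linear time, a cover of at most three times the minimum weight. Throughout, we fix
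\[
c:=288,\qquad C_1:=2^{15}.
\]

\begin{algorithm}[H]
\caption{{\bf fit\_block}: Fitting most of one block}
\textbf{Initialization} Given $B\in\R^{m_1\times m_2}$ and $\zeta>0$, set $t_1=c\ell r$, $t_2=cr$, $\theta=\zeta\sqrt{ct_1/(m_1m_2)}$ and $b=\|B\|_F+\zeta$.

\textbf{Step 1.} Draw a list $R$ of $t_1$ rows and a list $Q$ of $t_2$ columns, independently and uniformly with replacement. With $G=B_{RQ}$, compute
\[
G^\sharp=(\theta^2I+G^TG)^{-1}G^T,\qquad L=B_{:Q}\,G^\sharp B_{R:}.
\]
\textbf{Step 2.} Give each row the weight $c\ell/m_1$, each column the weight $c/m_2$, and position $(i,j)$ the weight
\begin{equation}\label{weight}
\min\Big\{\frac{(B_{ij}-L_{ij})^2}{2^{14}c\,\zeta^2},\ \frac1s+\frac{L_{ij}^2}{b^2}\Big\}.
\end{equation}
Find a cover of at most three times the minimum weight. Reject if its weight exceeds $144$.

\textbf{Step 3.} Let $I$ and $J$ be the rows and columns outside the cover. For $(i,j)\in I\times J$, set $S_{ij}=B_{ij}-L_{ij}$ if the second term attains the minimum in \eqref{weight}, and $S_{ij}=0$ otherwise.

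\textbf{Output:} $(I,J,L_{IJ},S)$.
\end{algorithm}

\begin{proposition}\label{prop:block}
Algorithm {\rm fit\_block} has the following properties.
\begin{itemize}
\item[{\rm(i)}] If it does not reject, then $|I|\ge(1-\frac1{2\ell})m_1$, $|J|\ge m_2/2$, $\rank(L_{IJ})\le cr$, $\|S\|_0\le144s$, and
\[
\|B_{IJ}-L_{IJ}-S\|_F\le C_1\zeta,\qquad \|L_{IJ}\|_F\le C_1(\|B\|_F+\zeta).
\]
\item[{\rm(ii)}] If $m_1m_2\ge c^2\ell rs$ and $\|B-X^*\|_F\le\zeta$ for some $X^*\in\M(r,s)$, then it rejects with probability at most $1/2$.
\end{itemize}
\end{proposition}

\begin{proof}
For (i), the bounds on $|I|$ and $|J|$ follow from the row and column weights, and $\rank(L)\le t_2$. Every position of $I\times J$ belongs to the cover. Those at which the second term of \eqref{weight} attains the minimum number at most $144s$, and $L$ has norm at most $12b$ on them. On the others, $B-L$ has norm at most $12\cdot2^7\sqrt c\,\zeta\le(C_1-12)\zeta$. The remaining claims in (i) follow from the triangle inequality.

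For (ii), write $B=L^*+S^*+Z$ with $\rank(L^*)\le r$, $\|S^*\|_0\le s$ and $\|Z\|_F\le\zeta$. We shall exhibit a cover of expected weight at most $24$. The choice of the parameters gives
\begin{equation}\label{param}
\frac{s}{m_1m_2}\le\frac1{ct_1},\qquad \frac{\zeta^2}{\theta^2m_1m_2}=\frac1{ct_1}.
\end{equation}
Given $R$ and $Q$, call row $i$ \emph{good} if
\begin{equation}\label{good1}
S^*_{iQ}=0,\qquad \|Z_{iQ}\|\le\theta,\qquad \|B_{iQ}\|^2\le b^2/s,
\end{equation}
and there is $x\in\R^{t_1}$ with $\|x\|\le1$ such that
\begin{equation}\label{good2}
L^*_{i:}=x^TL^*_{R:},\qquad S^*_{iQ}=x^TS^*_{RQ},\qquad \|Z_{iQ}-x^TZ_{RQ}\|\le\sqrt2\,\theta .
\end{equation}
Good columns are defined by the transposed conditions.

\emph{Most rows and columns are good.} Let $i$ be a uniform row independent of $R$ and $Q$, and let $R^+$ be $R$ followed by $i$. Let $W\subseteq\R^{t_1+1}$ be spanned by the columns of $L^*_{R^+:}$, the columns of $S^*_{R^+Q}$, and the left singular vectors of $Z_{R^+Q}$ with singular value above $\theta$. By \eqref{param},
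\[
\E\dim W\le r+\E\|S^*_{R^+Q}\|_0+\theta^{-2}\,\E\|Z_{R^+Q}\|_F^2\le r+\frac{2(t_1+1)}{c\ell}\le\frac{3(t_1+1)}{c\ell}.
\]
Let $P_W$ be the orthogonal projector onto $W$, and let $e$ be the last coordinate vector. The entries of $R^+$ are exchangeable. As in the leverage score argument of \cite{CLMMPS}, this gives $\E\|P_We\|^2=\E\dim W/(t_1+1)$. Hence $\|P_We\|^2\le1/2$, except with probability $6/(c\ell)$.

In that case, $w:=e-P_We$ has last coordinate $\|w\|^2\ge1/2$. The vector $w/\|w\|^2$ has the form $(-x;1)$, has norm at most $\sqrt2$, and is orthogonal to $W$. This gives $\|x\|\le1$ and \eqref{good2}. By Markov's inequality and \eqref{param}, each condition in \eqref{good1} fails with probability at most $t_2/(ct_1)=1/(c\ell)$. So row $i$ is bad with probability at most $9/(c\ell)$.

For a uniform column, the corresponding subspace of $\R^{t_2+1}$ has expected dimension at most $r+2(t_2+1)/c\le3(t_2+1)/c$, and each of the three other conditions fails with probability at most $1/c$. So a uniform column is bad with probability at most $9/c$.

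\emph{Pointwise bounds.} Let row $i$ and column $j$ be good, with coefficient vectors $x$ and $y$. Put $u:=B_{iQ}^T$ and $v:=B_{Rj}$. By \eqref{good2} and its transpose,
\begin{equation}\label{uv}
u=G^Tx+u',\qquad v=Gy+v',\qquad \|u'\|,\|v'\|\le\sqrt2\,\theta .
\end{equation}
The SVD of $G$ shows that $\|GG^\sharp G-G\|\le\theta/2$, $\|GG^\sharp\|\le1$, $\|G^\sharp G\|\le1$ and $\|G^\sharp\|\le1/(2\theta)$. Expanding $L_{ij}=u^TG^\sharp v$, we obtain
\[
|L_{ij}-x^TGy|\le(\tfrac12+2\sqrt2+1)\theta .
\]
Moreover, $x^TGy=L^*_{ij}+x^TZ_{RQ}y$ and $\|x^TZ_{RQ}\|\le(1+\sqrt2)\theta$. Also $\|G^\sharp v\|\le2$ and $\|u\|^2\le b^2/s$. Therefore
\begin{equation}\label{pointwise}
|L_{ij}-L^*_{ij}|\le7\theta,\qquad L_{ij}^2\le4b^2/s .
\end{equation}

\emph{The mean square error.} Summing the first bound in \eqref{pointwise} would lose a factor $t_1$ in the squared error. We avoid this loss by a second use of exchangeability. Append $i$ to $R$ and $j$ to $Q$, call the resulting submatrix $G_+$, and let $\psi_{ij}$ be the bottom right entry of $G_+(\theta^2I+G_+^TG_+)^{-1}$. Direct multiplication shows that
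\[
\begin{pmatrix}\theta I&G\\-G^T&\theta I\end{pmatrix}^{-1}
=\begin{pmatrix}\theta(\theta^2I+GG^T)^{-1}&-(G^\sharp)^T\\ G^\sharp&\theta(\theta^2I+G^TG)^{-1}\end{pmatrix}.
\]
Form the same block matrix from $G_+$. Its Schur complement onto the two new indices is
\[
\begin{pmatrix}\theta(1+\tau_1)&d_{ij}\\-d_{ij}&\theta(1+\tau_2)\end{pmatrix},\qquad d_{ij}:=B_{ij}-L_{ij},
\]
where $\tau_1=u^T(\theta^2I+G^TG)^{-1}u$ and $\tau_2=v^T(\theta^2I+GG^T)^{-1}v$. The inverse of the Schur complement is the corresponding $2\times2$ block of the inverse, whose upper right entry is $-\psi_{ij}$. Thus
\begin{equation}\label{schur}
\psi_{ij}=\frac{d_{ij}}{\theta^2(1+\tau_1)(1+\tau_2)+d_{ij}^2}.
\end{equation}
For good $i$ and $j$, \eqref{uv} gives $\tau_1,\tau_2\le(1+\sqrt2)^2\le6$. If $|d_{ij}|\le14\theta$, then \eqref{schur} gives $|d_{ij}|\le245\,\theta^2|\psi_{ij}|$. If $|d_{ij}|>14\theta$ and $S^*_{ij}=0$, then \eqref{pointwise} gives $|d_{ij}|\le2|Z_{ij}|$. Consequently,
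\[
d_{ij}^2\le4Z_{ij}^2+245^2\theta^4\psi_{ij}^2\qquad\text{on }\ \mathcal G:=\{(i,j)\mid i,j\text{ good},\ S^*_{ij}=0\}.
\]
The matrix $G_+(\theta^2I+G_+^TG_+)^{-1}$ has squared Frobenius norm at most $(t_2+1)/(4\theta^2)$. When $i$ and $j$ are independent and uniform, its $(t_1+1)(t_2+1)$ entries have the same distribution. Hence $\E\psi_{ij}^2\le1/(4\theta^2t_1)$, and
\begin{equation}\label{mse}
\E\sum_{(i,j)\in\mathcal G}d_{ij}^2\le4\zeta^2+\frac{245^2\theta^2m_1m_2}{4t_1}\le2^{14}c\,\zeta^2 .
\end{equation}

\emph{The cover.} Take all bad rows, all bad columns, and all positions whose row and column are good. The rows and the columns each have expected weight at most $9$. The positions in $\mathcal G$ have expected weight at most $1$, by \eqref{mse}. There are at most $s$ other positions, each of weight at most $5/s$ by \eqref{pointwise}. The total is at most $24$. With probability at least $1/2$, the minimum weight is therefore at most $48$, and the algorithm does not reject.
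\end{proof}

\subsection{Partitioning the matrix into blocks}
We now apply fit\_block repeatedly. Blocks that are too small for Proposition~\ref{prop:block}(ii) are placed in the sparse component.

\begin{algorithm}[H]
\caption{{\bf Proj}: An approximate projection $(L,S)={\bf Proj}(B,\zeta,h)$}
\textbf{Initialization} Given $B\in\R^{n_1\times n_2}$, $\zeta>0$ and an integer $h\ge1$, mark all rows as unfinished.

\textbf{Step 1.} Start a new strip: let $I$ be the set of unfinished rows and $J$ the set of all columns.

\textbf{Step 2.} Repeat the following until $J=\emptyset$.
\begin{itemize}
\item If $|I||J|<c^2\ell rs$, record a \emph{small} block on $I\times J$ with components $(0,B_{IJ})$, and set $J\leftarrow\emptyset$.
\item Otherwise, run fit\_block on $(B_{IJ},\zeta)$ until it does not reject, and report failure after $h$ rejections. Record its output $(I',J',L',S')$ as an \emph{ordinary} block, and set $I\leftarrow I'$, $J\leftarrow J\setminus J'$.
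\end{itemize}
\textbf{Step 3.} Restrict all blocks of the strip to the final set $I$, and mark these rows as finished. If unfinished rows remain, return to Step 1.

\textbf{Output:} The matrices $L$ and $S$ assembled from the blocks.
\end{algorithm}

Besides its accuracy, we need a second property of the output: its difference from any element of $\M(r,s)$ must have a bounded decomposition with small budgets. Put
\begin{equation}\label{kp}
k:=(c+1)r\ell^3,\qquad p:=10^6rs\ell^2,
\end{equation}
and, for $\rho\ge0$,
\[
\A(\rho):=\{L+S\mid \rank(L)\le k,\ \|S\|_0\le p,\ \|L\|_F\le2\rho,\ \|S\|_F\le2\rho\}.
\]

\begin{theorem}\label{thm:proj}
Algorithm {\rm Proj} uses $O(h\ell^3rn_1n_2)$ operations. If it does not fail, then $X:=L+S$ has the following properties:
\begin{itemize}
\item[{\rm(i)}] $\rank(L)\le k$, $\|S\|_0\le p$, $\|X-B\|_F\le C_1\ell\zeta$ and $\|L\|_F\le C_1\ell(\|B\|_F+\zeta)$;
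\item[{\rm(ii)}] $X^*-X\in\A(\rho)$ whenever $X^*\in\M(r,s)$ and $\|X^*-X\|_F\le\rho$.
\end{itemize}
If $\|B-X^*\|_F\le\zeta$ for some $X^*\in\M(r,s)$, it fails with probability at most $\ell^22^{-h}$.
\end{theorem}

\begin{proof}
Each pass of Step 2 at least halves $|J|$, so a strip has at most $\ell$ blocks. Each pass removes at most a fraction $1/(2\ell)$ of the current rows. A strip thus finishes at least half of the unfinished rows, and there are at most $\ell$ strips. The final blocks partition the positions into at most $\ell^2$ rectangles. At most $\ell$ of them are small, and these have total area at most $c^2\ell^2rs$. Adding the ranks, sparsities and squared norms from Proposition~\ref{prop:block}(i) proves (i).

On an ordinary block, $X^*-X$ belongs to $\M((c+1)r,145s)$. Decompose it there by Theorem~\ref{thm:bounded}, and assign the small blocks to the sparse component. The total rank is at most $\ell^2(c+1)r\ell=k$. The total sparsity is at most $(16\cdot145(c+1)+c^2)rs\ell^2\le p$. The blocks are disjoint, so each component has norm at most $2\|X^*-X\|_F$. This proves (ii).

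If $\|B-X^*\|_F\le\zeta$, the same holds on every submatrix. By Proposition~\ref{prop:block}(ii), each block then causes failure with conditional probability at most $2^{-h}$. Finally, one call of fit\_block costs $O(t_1t_2^2+t_1t_2n_2+t_2n_1n_2)=O(\ell rn_1n_2)$ operations.
\end{proof}

\section{A restarted conditional gradient method for \eqref{gen}}\label{sec:main}
We now remove the logarithmic loss in the error. Let $0<\alpha\le\beta$ be given. With $k$ and $p$ from \eqref{kp}, set
\[
\kappa:=\beta/\alpha,\qquad \Gamma:=C_1\ell+1,\qquad N:=\lceil1024\,\kappa\Gamma^2\rceil,
\]
\[
K:=(N+1)k=O(\kappa r\ell^5),\qquad P:=(N+1)p=O(\kappa rs\ell^4).
\]
We assume that $f$ is differentiable and that, for all $X,X'\in\M(K,P)$,
\begin{equation}\label{curv}
\frac\alpha2\|X'-X\|_F^2\le f(X')-f(X)-\langle\nabla f(X),X'-X\rangle\le\frac\beta2\|X'-X\|_F^2 .
\end{equation}
This is a condition on the loss, and it places no restriction on the components of a solution. It holds with $\alpha=\beta=1$ for $f(X)=\frac12\|D-X\|_F^2$ and every $D$. It also covers weighted least squares with weights in $[\alpha,\beta]$, and least squares with linear measurements that satisfy a restricted isometry property on $\M(2K,2P)$.

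\subsection{Explicit formula for the inner updates}
Given a center $X$ and a radius $\rho$, we take $N$ conditional gradient steps \cite{FW,Jaggi}. Starting from $Y_0=X$, for $j=0,\dots,N-1$ compute
\begin{equation}\label{inner}
A_j\in\arg\min_{A\in\A(\rho)}\langle\nabla f(Y_j),A\rangle,\qquad
Y_{j+1}=\frac{j}{j+2}Y_j+\frac2{j+2}(X+A_j).
\end{equation}
The subproblem separates into its two components. Let $F_1$ be a best rank-$k$ approximation of $\nabla f(Y_j)$, and let $F_2$ retain its $p$ entries of largest magnitude. Then one may take
\[
A_j=-2\rho\Big(\frac{F_1}{\|F_1\|_F}+\frac{F_2}{\|F_2\|_F}\Big),
\]
with $A_j=0$ if the gradient vanishes. The low-rank and sparse components of $Y_j$ are updated separately. We return $Y_N$ together with the weighted average
\[
\overline Y:=\frac2{N(N+1)}\sum_{j=0}^{N-1}(j+1)Y_j .
\]
In the following estimate, the comparison matrix $X^*$ need not be a minimizer.

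\begin{lemma}\label{lem:inner}
Assume \eqref{curv}. Let $X\in\M(k,p)$ and $X^*\in\M(r,s)$ satisfy $X^*-X\in\A(\rho)$. Then
\[
f(Y_N)-f(X^*)+\frac\alpha2\|\overline Y-X^*\|_F^2\le\frac{128\beta\rho^2}{N}.
\]
\end{lemma}

\begin{proof}
The matrix $Y_j-X$ is a convex combination of $0,A_0,\dots,A_{j-1}$. Hence $Y_j\in\M(K,P)$ for $j\le N$, and $\|X+A_j-Y_j\|_F\le8\rho$. Put $\Delta_j:=f(Y_j)-f(X^*)$ and $\gamma_j:=2/(j+2)$. The choice of $A_j$ and the lower bound in \eqref{curv} give
\[
\langle\nabla f(Y_j),X+A_j-Y_j\rangle\le\langle\nabla f(Y_j),X^*-Y_j\rangle\le-\Delta_j-\frac\alpha2\|Y_j-X^*\|_F^2 .
\]
The upper bound in \eqref{curv} then yields
\[
\Delta_{j+1}\le(1-\gamma_j)\Delta_j-\frac{\alpha\gamma_j}2\|Y_j-X^*\|_F^2+32\beta\gamma_j^2\rho^2 .
\]
Let $w_j:=j(j+1)/2$. Multiplying by $w_{j+1}$, we obtain
\[
w_{j+1}\Delta_{j+1}\le w_j\Delta_j-\frac\alpha2(j+1)\|Y_j-X^*\|_F^2+64\beta\rho^2 .
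\]
Sum over $j<N$, divide by $w_N$, and use the convexity of the squared norm.
\end{proof}

\subsection{Convergence analysis}
By Lemma~\ref{lem:inner}, either $Y_N$ is at least as good as $X^*$, or $\overline Y$ is very close to $X^*$. We cannot tell which case occurs. The algorithm therefore stores $Y_N$ as a candidate and restarts from the projection of $\overline Y$.

\begin{algorithm}[H]
\caption{{\bf ProjCG}: A restarted conditional gradient method for \eqref{gen}}
\textbf{Initialization} Given $f,\alpha,\beta,r,s$ and $\varepsilon,\delta\in(0,1)$, return $(0,0)$ if $\nabla f(0)=0$. Otherwise store $0$ as a candidate and set
\[
B^0=0,\quad \zeta_0=\frac{2\|\nabla f(0)\|_F}{\alpha},\quad T=\Big\lceil\log_2\frac1\varepsilon\Big\rceil,\quad h=\Big\lceil\log_2\frac{(T+1)\ell^2}{\delta}\Big\rceil .
\]
For $t=0,\dots,T$, perform the following steps.

\textbf{Step 1.} Leave the loop if $\|B^t\|_F>2\zeta_0$ or if ${\bf Proj}(B^t,\zeta_t,h)$ fails. Otherwise let $X^t$ be the sum of the two components that it returns.

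\textbf{Step 2.} Run \eqref{inner} with center $X^t$ and radius $\Gamma\zeta_t$. Store $Y^t:=Y_N$ as a candidate, and set $B^{t+1}=\overline Y$, $\zeta_{t+1}=\zeta_t/2$.

\textbf{Output:} The components $(\widehat L,\widehat S)$ of a candidate with the smallest value of $f$.
\end{algorithm}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Assume \eqref{curv}. The output of Algorithm {\rm ProjCG} always satisfies
\[
\rank(\widehat L)\le K=O(\kappa r\ell^5),\qquad \|\widehat S\|_0\le P=O(\kappa rs\ell^4),
\]
and $\|\widehat L\|_F+\|\widehat S\|_F\le C\ell\,\|\nabla f(0)\|_F/\alpha$. With probability at least $1-\delta$,
\begin{equation}\label{mainbound}
f(\widehat L+\widehat S)\le f^*_{r,s}+\varepsilon\,\|\nabla f(0)\|_F^2/\alpha .
\end{equation}
The algorithm uses $O(\kappa\ell^2\log(2/\varepsilon))$ evaluations of $f$ and $\nabla f$, the same order of partial SVDs of rank $O(r\ell^3)$, and $O\big((\kappa\ell^5+h\ell^3)\,rn_1n_2\log(2/\varepsilon)\big)$ further operations.
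\end{theorem}

\begin{proof}
Put $g:=\|\nabla f(0)\|_F$. By \eqref{curv},
\begin{equation}\label{coercive}
f(X)\ge f(0)-g\|X\|_F+\frac\alpha2\|X\|_F^2\qquad\text{for all } X\in\M(r,s).
\end{equation}
Thus $f^*_{r,s}$ is finite, and $0$ is optimal if $g=0$. Assume $g>0$.

The budgets and the operation count follow from Theorem~\ref{thm:proj} and \eqref{inner}. In every completed round, $\|B^t\|_F\le2\zeta_0$. So the low-rank component of $Y^t$ has norm at most $(3C_1\ell+2\Gamma)\zeta_0$, and $\|Y^t\|_F\le(2+C_1\ell+4\Gamma)\zeta_0$. This proves the norm bound.

To prove \eqref{mainbound}, fix $X^*\in\M(r,s)$ with
\[
f(X^*)\le\min\{f(0),\ f^*_{r,s}+\varepsilon g^2/(2\alpha)\}.
\]
By \eqref{coercive}, $\|X^*\|_F\le\zeta_0$. Call round $t$ \emph{valid} if it is reached and $\|B^t-X^*\|_F\le\zeta_t$. Round $0$ is valid. In a valid round, $\|B^t\|_F\le2\zeta_0$, and Proj fails with conditional probability at most $\ell^22^{-h}\le\delta/(T+1)$. With probability at least $1-\delta$, every valid round is therefore completed. We work on this event.

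In a valid round, Theorem~\ref{thm:proj}(i) gives $\|X^t-X^*\|_F\le\Gamma\zeta_t$. Hence $X^*-X^t\in\A(\Gamma\zeta_t)$ by Theorem~\ref{thm:proj}(ii). Lemma~\ref{lem:inner} and the choice of $N$ yield
\begin{equation}\label{dichotomy}
f(Y^t)-f(X^*)+\frac\alpha2\|B^{t+1}-X^*\|_F^2\le\frac{\alpha\zeta_t^2}8 .
\end{equation}
If $f(Y^t)\le f(X^*)$ in some valid round, then \eqref{mainbound} holds regardless of what happens later. Otherwise, \eqref{dichotomy} gives $\|B^{t+1}-X^*\|_F\le\zeta_t/2$ in every valid round, so all rounds up to $T$ are valid. Applying \eqref{dichotomy} with $t=T$, we obtain
\[
f(Y^T)\le f(X^*)+4^{-T}\frac{g^2}{2\alpha}\le f^*_{r,s}+\frac{\varepsilon g^2}\alpha .\qedhere
\]
\end{proof}

For least squares, one additional singular triple absorbs the tolerance, unless the optimal error is itself below it.

\begin{corollary}\label{cor:ls}
For every $D\in\R^{n_1\times n_2}$ and $\varepsilon,\delta\in(0,1)$, one can compute $(\widehat L,\widehat S)$ with
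\[
\rank(\widehat L)\le Cr\ell^5,\qquad \|\widehat S\|_0\le Crs\ell^4,\qquad \|\widehat L\|_F+\|\widehat S\|_F\le C\ell\|D\|_F,
\]
such that, with probability at least $1-\delta$,
\[
\|D-\widehat L-\widehat S\|_F\le\max\{\OPT_{r,s}(D),\ \varepsilon\|D\|_F\}.
\]
The computation uses $O(\ell^2\log(n/\varepsilon))$ partial SVDs, and its running time is polynomial in $n$, $\log(1/\varepsilon)$ and $\log(1/\delta)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to $f(X)=\frac12\|D-X\|_F^2$ with tolerance $\varepsilon^2/(2n)$. The squared norm of the residual is at most $\OPT_{r,s}(D)^2+\varepsilon^2\|D\|_F^2/n$. Add a best rank-one approximation of the residual to $\widehat L$. This term has norm at most $\|D\|_F$, because $0$ is a candidate. It removes at least a fraction $1/n$ of the squared residual. What remains is at most
\[
\Big(1-\frac1n\Big)\OPT_{r,s}(D)^2+\frac1n\,\varepsilon^2\|D\|_F^2\le\max\{\OPT_{r,s}(D),\ \varepsilon\|D\|_F\}^2 .\qedhere
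\]
\end{proof}

\begin{remark}\label{rem:tight}
Given the norm bound on the components, the budgets in Corollary~\ref{cor:ls} cannot be greatly improved, even with unlimited computation. By Proposition~\ref{prop:lower}(i), the sparsity $rs\,\ell^{O(1)}$ cannot be replaced, uniformly in $r$, by $r^{1-\gamma}s\,\ell^{O(1)}$ for any $\gamma>0$. Next, let $D$ be the matrix in Proposition~\ref{prop:lower}(ii), with $b$ a sufficiently large power of $\ell$. Then $\OPT_{1,s}(D)=0$. As $\varepsilon\to0$, bounded components have a subsequence converging to an exact decomposition. Hence sparsity $s\,\ell^{O(1)}$ forces rank $\Omega(\log n/\log\log n)$, although $r=1$. We prove no corresponding lower bound for algorithms whose components may be arbitrarily large.
\end{remark}

\section{Tuning-free estimation without identifiability}\label{sec:stat}
We return to model \eqref{model}. Without identifiability, $L_0$ and $S_0$ are not determined by their sum, but the denoised matrix $X_0=L_0+S_0$ remains a well-defined target. More generally, let
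\begin{equation}\label{gauss}
D=X_0+Z_0,
\end{equation}
where $X_0$ is an arbitrary fixed matrix and $Z_0$ has independent $\mathcal N(0,\sigma^2)$ entries with unknown $\sigma>0$. Put $m:=n_1n_2$. The following lemma is proved in Appendix~\ref{app:noise}.

\begin{lemma}\label{lem:noise}
With probability at least $1-3e^{-n/16}$, we have $m\sigma^2/2\le\|Z_0\|_F^2\le2m\sigma^2$ and
\[
|\langle Z_0,X-X_0\rangle|\le C\sigma\sqrt{(k'n+p')\ell}\ \|X-X_0\|_F
\]
for all integers $k',p'\ge1$ and all $X\in\M(k',p')$.
\end{lemma}

Let $d(r,s):=r(n+s)\ell^6$. Expanding the square shows that there is an absolute constant $c_0\ge1$ with the following property. On the event of Lemma~\ref{lem:noise}, every $X$ within the budgets of Corollary~\ref{cor:ls} for $(r,s)$ satisfies
\begin{equation}\label{sandwich}
\Big|\|D-X\|_F^2-\|Z_0\|_F^2-\|X-X_0\|_F^2\Big|\le\tfrac12\|X-X_0\|_F^2+c_0\sigma^2d(r,s).
\end{equation}

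Set $\pi(r,s):=8c_0d(r,s)/m$, and consider the pairs $(r,s)$ of powers of two with $\pi(r,s)\le1$. There are at most $2\ell^2$ of them. For each pair, run the algorithm of Corollary~\ref{cor:ls} for $j=1,2,\dots$, with $\varepsilon_j=2^{-2^j}$ and failure probability $2^{-j}\delta/(2\ell^2)$. Let $X_{r,s}$ be the first output sum whose residual exceeds $\varepsilon_j\|D\|_F$. Finally, define
\begin{equation}\label{select}
(\hat r,\hat s)\in\arg\min_{(r,s)}\ \sqrt{1+\pi(r,s)}\ \|D-X_{r,s}\|_F,\qquad \widehat X:=X_{\hat r,\hat s}.
\end{equation}
The multiplicative penalty follows Baraud, Giraud and Huet \cite{BGH}. Like the objective of \eqref{srpcp}, the criterion is homogeneous of degree one and does not involve $\sigma$.

\begin{theorem}\label{thm:stat}
Under \eqref{gauss}, the following holds with probability at least $1-\delta-3e^{-n/16}$. For all $(r,s)$ with $32c_0\,r(n+s)\ell^6\le n_1n_2$,
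\[
\|\widehat X-X_0\|_F^2\le6\,\OPT_{r,s}(X_0)^2+C\sigma^2r(n+s)\ell^6 .
\]
On the same event, the running time is polynomial in $n$, $\log(1/\delta)$ and $\log(2+\|X_0\|_F/\sigma)$.
\end{theorem}

\begin{proof}
We work on the event that the conclusions of Lemma~\ref{lem:noise} hold and all runs succeed. By \eqref{sandwich}, every output has squared residual at least $m\sigma^2/2-m\sigma^2/8>m\sigma^2/4$. The runs for a given pair therefore stop, at the latest, when $\varepsilon_j\|D\|_F\le\sigma\sqrt m/2$. Since $\|D\|_F\le\|X_0\|_F+\sigma\sqrt{2m}$, this gives the running time. The stopping rule and Corollary~\ref{cor:ls} also give
\begin{equation}\label{exact}
\|D-X_{r,s}\|_F\le\OPT_{r,s}(D).
\end{equation}

Write $\hat\pi$ and $\hat d$ for the values of $\pi$ and $d$ at $(\hat r,\hat s)$. We have $\hat\pi\le1$ and $\hat\pi\|Z_0\|_F^2\ge4c_0\sigma^2\hat d$. Hence \eqref{sandwich} implies
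\[
(1+\hat\pi)\|D-\widehat X\|_F^2\ge\|Z_0\|_F^2+\tfrac12\|\widehat X-X_0\|_F^2 .
\]
Now take any pair $(r,s)$ in the grid and any $X\in\M(r,s)$. By \eqref{select}, \eqref{exact} and \eqref{sandwich}, the left side is at most
\[
(1+\pi(r,s))\|D-X\|_F^2\le\|Z_0\|_F^2+3\|X-X_0\|_F^2+18c_0\sigma^2d(r,s).
\]
Taking the infimum over $X$ proves the claim for pairs in the grid. For any other pair in the statement, round $r$ and $s$ up to powers of two. This multiplies $d(r,s)$ by at most four and gives a pair in the grid.
\end{proof}

\begin{remark}
The set $\M(r,s)$ contains linear subspaces of dimensions $rn$ and $s$. Its minimax squared error is therefore at least $\sigma^2\max\{rn,s\}$. In its stated range, the rate in Theorem~\ref{thm:stat} is optimal up to logarithmic factors whenever $s\le n\ell^{O(1)}$ or $r\le\ell^{O(1)}$. In general, it exceeds this lower bound by a factor of order $\min\{r,1+s/n\}\,\ell^6$. The bound does not depend on the coherence of $L_0$, on the positions of the outliers, or on the magnitudes of $L_0$ and $S_0$.
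\end{remark}

\section{Conclusion}
We have shown that incoherence is not needed to reach the optimal value of a well-conditioned low-rank plus sparse problem, to any tolerance, in polynomial time. It suffices to enlarge the rank by a polylogarithmic factor and the sparsity by $r$ times such a factor. For bounded components, enlargements of this kind are unavoidable. Under Gaussian noise, the method gives a tuning-free denoiser with an oracle inequality that requires no identifiability assumption.

The results are theoretical. We have not optimized the constants or the powers of $\log n$, and we report no numerical experiments. The guarantees are informative only while the relaxed rank and sparsity stay below $n_2$ and $n_1n_2$. It remains open whether a polynomial-time method with unbounded components can avoid the factor $r$ in the sparsity.

\begin{thebibliography}{99}
\small
\bibitem{ANW} A. Agarwal, S. Negahban, and M. J. Wainwright. Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions. \emph{Ann. Statist.}, 40, 2012.
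\bibitem{AW} J. Alman and R. Williams. Probabilistic rank and matrix rigidity. In \emph{STOC}, 2017.
\bibitem{Alon} N. Alon. Tools from higher algebra. In \emph{Handbook of Combinatorics}. Elsevier, 1995.
\bibitem{AS} K. Axiotis and M. Sviridenko. Local search algorithms for rank-constrained convex optimization. In \emph{ICLR}, 2021.
\bibitem{BE} R. Bar-Yehuda and S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. \emph{J. Algorithms}, 2, 1981.
\bibitem{BGH} Y. Baraud, C. Giraud, and S. Huet. Gaussian model selection with an unknown variance. \emph{Ann. Statist.}, 37, 2009.
\bibitem{BK} A. Bhaskara and S. Kumar. Low rank approximation in the presence of outliers. arXiv:1804.10696, 2018.
\bibitem{BMV} A. Bhaskara, S. Mahabadi, and A. Vakilian. Tight bounds for volumetric spanners and applications. In \emph{NeurIPS}, 2023.
\bibitem{BKW} K. Bringmann, P. Kolev, and D. P. Woodruff. Approximation algorithms for $\ell_0$-low rank approximation. In \emph{NeurIPS}, 2017. arXiv:1710.11253.
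\bibitem{CLMW} E. J. Cand\`es, X. Li, Y. Ma, and J. Wright. Robust principal component analysis? \emph{J. ACM}, 58, 2011.
\bibitem{CSPW} V. Chandrasekaran, S. Sanghavi, P. A. Parrilo, and A. S. Willsky. Rank-sparsity incoherence for matrix decomposition. \emph{SIAM J. Optim.}, 21, 2011.
\bibitem{CFMY} Y. Chen, J. Fan, C. Ma, and Y. Yan. Bridging convex and nonconvex optimization in robust PCA: noise, outliers, and missing data. \emph{Ann. Statist.}, 49, 2021.
\bibitem{CGKLPW} F. Chierichetti, S. Gollapudi, R. Kumar, S. Lattanzi, R. Panigrahy, and D. P. Woodruff. Algorithms for $\ell_p$ low-rank approximation. In \emph{ICML}, 2017.
\bibitem{CLMMPS} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.
\bibitem{DLZ} S. Deng, X. Li, and Y. Zhang. Alternating minimization for square root principal component pursuit. arXiv:2501.00471, 2025.
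\bibitem{FW} M. Frank and P. Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.}, 3, 1956.
\bibitem{GV} N. Gillis and S. A. Vavasis. On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. \emph{Math. Oper. Res.}, 43, 2018.
\bibitem{GTZ} S. A. Goreinov, E. E. Tyrtyshnikov, and N. L. Zamarashkin. A theory of pseudoskeleton approximations. \emph{Linear Algebra Appl.}, 261, 1997.
\bibitem{HK} E. Hazan and Z. Karnin. Volumetric spanners: an efficient exploration basis for learning. \emph{J. Mach. Learn. Res.}, 17, 2016.
\bibitem{HIS} C. Hegde, P. Indyk, and L. Schmidt. Approximation algorithms for model-based compressive sensing. \emph{IEEE Trans. Inform. Theory}, 61, 2015.
\bibitem{HKZ} D. Hsu, S. M. Kakade, and T. Zhang. Robust matrix decomposition with sparse corruptions. \emph{IEEE Trans. Inform. Theory}, 57, 2011.
\bibitem{Jaggi} M. Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. In \emph{ICML}, 2013.
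\bibitem{JTK} P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In \emph{NeurIPS}, 2014.
\bibitem{KLLST} J. A. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian. Matrix completion in almost-verification time. In \emph{FOCS}, 2023.
\bibitem{MMW} C. Musco, C. Musco, and D. P. Woodruff. Simple heuristics yield provable algorithms for masked low-rank approximation. In \emph{ITCS}, 2021.
\bibitem{Netrapalli} P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar, and P. Jain. Non-convex robust PCA. In \emph{NeurIPS}, 2014.
\bibitem{SSZ} S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. \emph{SIAM J. Optim.}, 20, 2010.
\bibitem{SWZ} Z. Song, D. P. Woodruff, and P. Zhong. Towards a zero-one law for column subset selection. In \emph{NeurIPS}, 2019.
\bibitem{TTV} J. Tanner, A. Thompson, and S. Vary. Matrix rigidity and the ill-posedness of robust PCA and matrix completion. \emph{SIAM J. Math. Data Sci.}, 1, 2019.
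\bibitem{Warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 1968.
\bibitem{WY} D. P. Woodruff and T. Yasuda. New subset selection algorithms for low rank approximation: offline and online. In \emph{STOC}, 2023. arXiv:2304.09217.
\bibitem{ZYW} J. Zhang, J. Yan, and J. Wright. Square root principal component pursuit: tuning-free noisy robust matrix recovery. In \emph{NeurIPS}, 2021.
\bibitem{Zhou} Z. Zhou, X. Li, J. Wright, E. J. Cand\`es, and Y. Ma. Stable principal component pursuit. In \emph{ISIT}, 2010.
\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{lem:span}}\label{app:span}
\begin{proof}
The claim is trivial if all vectors vanish. Otherwise, work in their span, of dimension $d\le k$. Choose $G$ of size $2k$ to maximize the determinant of $M:=\sum_{g\in G}u_gu_g^T$. This determinant is positive. Fix $i\notin G$ and put $\tau:=u_i^TM^{-1}u_i$. Exchanging $g\in G$ for $i$ cannot increase the determinant, so
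\[
(1+\tau)(1-u_g^TM^{-1}u_g)+(u_i^TM^{-1}u_g)^2\le1 .
\]
Summing over $g$ gives $(1+\tau)(2k-d)+\tau\le2k$. Thus $\tau\le d/(2k-d+1)\le1$. By the Cauchy--Schwarz inequality, $\langle u_i,v\rangle^2\le\tau\,v^TMv\le v^TMv$.
\end{proof}

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}
\begin{proof}
For (i), let $H$ be the $n\times n$ Walsh--Hadamard matrix. Its entries are $\pm1$, and $\|H\|=\sqrt n$, $\|H\|_F=n$. Alman and Williams \cite{AW} proved that for every sufficiently small $\epsilon>0$ there is $\epsilon'>0$ such that, for large $n$, changing at most $n^{1+\epsilon}$ entries of $H$ reduces its real rank to at most $n^{1-\epsilon'}$. Take such an $\epsilon\le\gamma/2$ and let $\eta:=\min\{\epsilon'/4,\gamma/8\}$. Then $H\in\M(r,s)$.

Let $L$ and $S$ be as in the statement. Then $\langle H,L+S\rangle\ge n^2/2$ and $\|S\|_F\le3n^{1+\eta}$. For large $n$,
\[
\langle H,L\rangle\le\|H\|\sqrt{\rank(L)}\,\|L\|_F\le\sqrt2\,n^{2-\eta/2}\le n^2/4 .
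\]
Hence $n^2/4\le\langle H,S\rangle\le\sqrt{\|S\|_0}\,\|S\|_F$, which gives $\|S\|_0\ge n^{2-\gamma/4}/144$. For large $n$, this exceeds $2n^{2-\gamma/2}\ge r^{1-\gamma}s$.

For (ii), choose disjoint row sets $I_1,\dots,I_q$ and disjoint column sets $J_1,\dots,J_q$ with $|I_a|=b^{q-a}$ and $|J_a|=b^a$. This is possible because $2b^q\le n$. Let $X$ equal $1$ on the blocks $I_a\times J_a$ and $0$ elsewhere. The matrix equal to $t^{a-a'}$ on each block $I_a\times J_{a'}$, and to $0$ elsewhere, has rank one. The blocks with $a>a'$ have total area at most $qb^q/(b-1)\le s$. Setting them to zero and letting $t\to\infty$ shows that $X$ lies in the closure of $\M(1,s)$.

Suppose that $X=L+S$ with $\|S\|_0\le bs/4=qb^q/2$. Choose independently a uniform row from each $I_a$ and a uniform column from each $J_{a'}$. Every block with $a\le a'$ has area at least $b^q$. The selected $q\times q$ submatrix of $S$ thus has, in expectation, at most $q/2$ nonzero entries on or above its diagonal. For some selection, the submatrix of $L$ therefore differs in at most $q/2$ entries from a lower triangular matrix with unit diagonal. It follows that $\rank(L)\ge q/2$.
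\end{proof}

\section{Proof of Lemma \ref{lem:noise}}\label{app:noise}
\begin{proof}
By the standard chi-square tail bounds, the estimate on $\|Z_0\|_F^2$ fails with probability at most $2e^{-m/16}\le2e^{-n/16}$. For the second estimate, we may assume that $k'\le n_2$ and $p'\le m$. We use the following form of Warren's theorem \cite{Warren,Alon}: $M$ real polynomials of degree at most two in $d\le M$ variables have at most $(16eM/d)^d$ sign patterns in $\{-1,0,1\}^M$.

Fix a set $\Omega$ of $p'$ positions. Consider the matrices $UV^T+S-aX_0$, where $U$ and $V$ have $k'$ columns, $S$ is supported on $\Omega$, and $a\in\R$. They form a cone. Their entries are polynomials of degree at most two in $d=k'(n_1+n_2)+p'+1\le3m+1$ variables. Subtract from each entry each of the numbers $j/m$ with $j\in\mathbb Z$ and $|j|\le m$. This gives $M=m(2m+1)\ge d$ polynomials.

Two elements of the cone with unit Frobenius norm and the same sign pattern differ by at most $1/m$ in every entry. For each $\Omega$, choose one unit element for every sign pattern that such elements attain. The number of chosen elements is at most
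\[
m^{p'}(16eM)^d\le\exp\big(C(k'n+p')\ell\big).
\]
There are at most $n^3$ pairs $(k',p')$. By the Gaussian tail bound and a union bound, with probability at least $1-e^{-n}$, every chosen element $A$ satisfies $|\langle Z_0,A\rangle|\le C\sigma\sqrt{(k'n+p')\ell}$, for a larger constant $C$.

Replacing an arbitrary unit element of the cone by its representative changes the inner product with $Z_0$ by at most $\|Z_0\|_1/m\le\|Z_0\|_F/\sqrt m\le\sqrt2\,\sigma$. For $X\ne X_0$, apply this to $(X-X_0)/\|X-X_0\|_F$ to complete the proof.
\end{proof}

\end{document}
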